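# Least squares estimation of sparse signals under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurate the ordinary least squares estimator of a sparse signal can be made by the choice of sampling scheme alone. With $n$ coordinates, at most $s$ of them non-zero, the minimax loss is asymptotic to $K_*n^{1/3}s^{2/3}$, where $K_*$ is given by an optimal stopping problem. The number of experiments needed to reach this loss has a sharp threshold at $\frac43\log(n/s)\log\log(n/s)$.

## 1. Introduction

Sparsity can be exploited both in collecting data and in processing them. In the non-adaptive model
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with standard normal noise, only the second option is available. If $\mu$ has $s=o(n)$ non-zero coordinates, least squares has quadratic loss $n$, whereas thresholding reduces it to about $2s\log(n/s)$ [6].

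Haupt, Castro and Nowak [7] allow the same total energy to be spread over sequential experiments. The limits of support recovery in their model are studied in [4], and two-stage Bayesian estimation in [12]. Over all $s$-sparse signals, every procedure has maximal loss at least of order $s$ [2]. For $s=n^{1-\beta}$, $\beta<1/3$, and sufficiently strong positive signals, Ordin [9] attains the order $n^{1-2\beta}$ with $O(\log n)$ experiments. His estimator needs no final thresholding: it is least squares applied to the last experiment, with all earlier observations left out.

This suggests a question. *How small can the loss be if least squares is applied to all the observations, so that sparsity enters only through the sampling?* The *Distilled Sensing* scheme of [7, 9] then gains nothing. It abandons half of the zero coordinates after one observation of constant energy, and these alone cause a loss of order $n$.

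Sample means under data-dependent sampling have been studied since Cox [5], and it is classical that optional stopping can steer a statistic to a chosen conclusion [1]. The general risk bounds of [11] involve effective sample sizes, and do not go below the order $n$ in our setting. To our knowledge, nothing was known between the lower bound of order $s$ and the upper bound $n$.

We show that the answer is $(K_*+o(1))n^{1/3}s^{2/3}$. We also find how many experiments are needed to attain it, and how fast the loss grows when fewer are available.

## 2. Adaptive scheme

As in [7], a *scheme with $k$ experiments* produces observations
$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,k,\qquad \sum_{i,j}\phi_{ij}\le n .$$
The $\varepsilon_{ij}$ are independent and standard normal. The energies $\phi_{ij}\ge0$ may depend on earlier experiments and on independent randomization. The model of [9] is the case where experiment $j$ divides a prescribed energy $\mathcal E_j$ equally over a random set $I_j$.

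The least squares estimator, which is also the maximum likelihood estimator on $\mathbb R^n$, is
$$\bar\mu_i=\frac{X_i}{T_i},\qquad X_i=\sum_j\sqrt{\phi_{ij}}\,y_{ij},\qquad T_i=\sum_j\phi_{ij}.$$
We require $T_i>0$, so that it is defined. With $\Theta$ the set of vectors having at most $s$ non-zero coordinates, put
$$R(k)=\inf_{\text{schemes with }k\text{ experiments}}\ \sup_{\mu\in\Theta}\ \mathsf E_\mu\|\bar\mu-\mu\|^2 .$$

Our scheme follows each coordinate until its running sum returns almost to zero. Its parameters are a level $b>0$, step sizes $\lambda_1,\dots,\lambda_J>0$, an initial energy $t_0>0$, checkpoints $g_1<\dots<g_N$ above $t_0$, and Borel sets $D_1,\dots,D_N$ with $D_N=[0,\infty)$. It treats all coordinates in parallel. For one coordinate, let $t$ be the energy spent so far and $x$ the running sum.

> **Sampling to Zero**
>
> Step 0: Spend energy $t_0$.
>
> Step $j$, $1\le j\le J+1$: Stop if $|x|\le b$, or if $t=g_l$ and $|x|\in D_l$ for some $l$. Otherwise, if $j\le J$, spend $\min\{\lambda_j^2x^2,\ g-t\}$, where $g$ is the first checkpoint above $t$. If $j=J+1$, spend $g_N-t$ and stop.
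>
> Result: The estimate $x/t$.

Scaling a step by the distance to the boundary is familiar from the walk on spheres [8]. For multistage boundary crossing with a known positive drift, see [3].

To define the constant, let $\rho$ be a three-dimensional Bessel process started at $0$, and let $\Phi$ be the standard normal distribution function. Set
$$\kappa=\inf_\tau\,(\mathsf E\rho_\tau)^3\,\mathsf E\frac{\rho_\tau}{\tau^2},\qquad \gamma=\max_{z>0}z^2\Phi(-z)\approx0.1657,\qquad K_*=3\Big(\frac{4\kappa\gamma^2}{\pi^2}\Big)^{1/3}. \tag{1}$$
Here $\tau$ ranges over stopping times with finitely many positive values, in any filtration for which $\rho$ is a Bessel process.

The choice $\tau=1$ gives $\kappa\le64/\pi^2$. Since $1/\rho$ is a supermartingale, $\mathsf E(\tau/\rho_\tau)\le\mathsf E\int_0^\tau dt/\rho_t=\mathsf E\rho_\tau$. Hölder's inequality applied to $1=(\rho_\tau/\tau^2)^{1/4}\rho_\tau^{1/4}(\tau/\rho_\tau)^{1/2}$ then gives $\kappa\ge1$. Hence $0.66<K_*<1.25$.

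**Theorem 2.1**
*Let $s\to\infty$ and $s/n\to0$, and put $k^*=\frac43\log(n/s)\log\log(n/s)$.*

*(a) If $\liminf k/k^*>1$, then $R(k)=(K_*+o(1))\,n^{1/3}s^{2/3}$.*

*(b) If $k/k^*\to\alpha\in(0,1)$, then $R(k)=n^{1/3}s^{2/3}\exp\{(\log(n/s))^{1-\alpha+o(1)}\}$.*

*(c) If $k=O(\log(n/s))$, then $R(k)\ge n^{1/3}s^{2/3}(n/s)^c$ for some $c>0$ and all large $n$.*

*For fixed $\beta\in(0,1)$, $r>0$ and $s=\lfloor n^{1-\beta}\rfloor$, the same statements hold with $\Theta$ replaced by the class $\Theta_n(r)$ of [9], in which all non-zero coordinates are at least $r\sqrt{\log n}$.*

Thus on $\Theta_n(r)$ the best loss is asymptotic to $K_*n^{1-2\beta/3}$, whatever the value of $r$. The gain in the exponent over uniform sampling is one third of the gain obtained in [9].

The rate has a simple heuristic explanation. An initial energy $a$ keeps the loss of each non-zero coordinate at order $1/a$. A zero coordinate is estimated exactly when its sum returns to zero, and only a fraction of order $\sqrt{a/t}$ have not returned by energy $t$. The budget lets us follow them up to $t\asymp1/a$, leaving about $na$ coordinates with loss $a$ each. Balancing $s/a$ against $na^2$ gives $a=(s/n)^{1/3}$.

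Section 3 proves the lower bounds and Section 4 the upper bounds.

## 3. Optimal sampling

Throughout the proofs,
$$a=(s/n)^{1/3},\qquad L=\log(1/a),\qquad k^*\sim4L\log L,$$
and $c,C$ are positive constants that may change between occurrences. We multiply all energies by $a$ and divide $\mu$ by $\sqrt a$, which leaves the observations unchanged. The budget becomes $na$, and a loss $\Gamma n^{1/3}s^{2/3}$ becomes $\Gamma na$. We use these units from now on.

By the strong Markov property, any scheme can be realized on independent Brownian motions with drifts $\mu_i$. Spending energy $\phi$ on a coordinate reveals the increment of its process over the next interval of length $\phi$.

For a single process $X_t=ut+W_t$, let $\mathcal F_t$ be generated by its past and an independent randomization. A *$k$-step rule* consists of bounded stopping times $0=\theta_0\le\dots\le\theta_k=T$, with $T>0$, such that $\theta_j$ is $\mathcal F_{\theta_{j-1}}$-measurable. Its loss is
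$$\ell(u)=\mathsf E_u(X_T/T-u)^2 .$$
We omit the subscript when $u=0$. Wald's identity gives $\mathsf EX_T^2=\mathsf ET$.

We use two standard facts [10, Chapters VI, VIII, IX, XI]. First, if $\zeta$ is the first zero of a Brownian motion $X$ after time $t$, then weighting by the martingale $|X_{\cdot\wedge\zeta}|/|X_t|$ turns $|X|$ after time $t$ into a three-dimensional Bessel process. Second, the Bessel equation $d\rho=dB+dt/\rho$ has strong solutions, and they are monotone in the initial value.

Finally, for standard normal $Z$, write $q_p(\lambda)=\mathsf E|1+\lambda Z|^p$ and $q=q_1$. The function $q(\lambda)=1+2\mathsf E(\lambda Z-1)_+$ is increasing. Gaussian tail estimates and Taylor's formula give, as $\lambda\to0$,
$$\log q(\lambda)=\exp\Big\{-\frac{1+o(1)}{2\lambda^2}\Big\},\qquad \log q_p(\lambda)\sim-\frac{p(1-p)\lambda^2}{2}\quad(0<p<1). \tag{2}$$

The reduction to one coordinate compares supports that differ in one element, as in [2, 4].

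**Proposition 3.1**
*Let $u>0$. Suppose that a scheme with $k$ experiments has loss at most $\Gamma na$ on $\Theta\cap\{0,u\}^n$. Then some $k$-step rule satisfies*
$$\mathsf ET\le(1+o(1))a,\qquad \frac{\ell(0)}a+a^2\ell(u)\le(1+o(1))\Gamma, \tag{3}$$
*where the $o(1)$ terms depend only on $n$ and $s$.*

*Proof*
Put $d=\lceil\sqrt s\,\rceil$. Choose a size uniformly from $\{s-d,\dots,s-1\}$, a uniform set $S$ of that size, and a uniform index $i\notin S$. Give the coordinates in $S$ the value $u$, and those outside $S\cup\{i\}$ the value $0$. Regard these choices and the paths of all coordinates other than $i$ as randomization. The scheme then defines a $k$-step rule for coordinate $i$. When $\mu_i=0$, the index $i$ is uniform among the zero coordinates, so $\mathsf ET\le na/(n-s)$.

For a uniform support of size $j$, let $z_j$ and $z_j'$ be the mean total losses on the zero and non-zero coordinates. Then $z_j+z_j'\le\Gamma na$, and
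$$\ell(0)=\frac1d\sum_{j=s-d}^{s-1}\frac{z_j}{n-j},\qquad \ell(u)=\frac1d\sum_{j=s-d}^{s-1}\frac{z'_{j+1}}{j+1}.$$
Hence $(n-s)\ell(0)+(s-d)\ell(u)\le(1+1/d)\Gamma na$. Divide by $na$ and use $s=na^3$. $\square$

We shall only use amplitudes $u\ge c/a$, that is, at least $c(n/s)^{1/6}$ in the original units. All the lower bounds therefore apply to $\Theta_n(r)$ as well.

The next result shows that accuracy at zero forces $\mathsf E|X_T|$ to be small, while accuracy at $u$ forces it to be large.

**Proposition 3.2**
*For every rule, every event $A$, and all $t,u>0$,*
$$\mathsf E[|X_T|;A]\le\ell(0)^{1/4}\big(\mathsf E[X_T^2;A]\big)^{1/4}(\mathsf ET)^{1/2}, \tag{4}$$
$$\mathsf E[|X_T|;T\le t]\le\big(t\,\ell(0)\,\mathsf ET\big)^{1/2}, \tag{5}$$
$$\frac{\ell(u)}{2u^2}\ge\Phi\Big(-u\sqrt{\pi/2}\;\mathsf E|X_{T\wedge t}|\Big)-\Phi(-u\sqrt t)-\frac{\sqrt{\ell(0)}}u. \tag{6}$$

*Proof*
Inequality (4) is Hölder's inequality for $|X_T|=(X_T^2/T^2)^{1/4}(X_T^2)^{1/4}T^{1/2}$. Inequality (5) is the Cauchy–Schwarz inequality for $|X_T|=|X_T/T|\,T$.

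For (6), put $F=\exp\{-u|X_T|-u^2T/2\}$. It is bounded by $1$ and by the likelihood ratio $\exp\{uX_T-u^2T/2\}$. Therefore
$$\ell(u)\ge\mathsf E\big[F\,(X_T/T-u)^2\big]\ge u^2\mathsf EF-2u\sqrt{\ell(0)}.$$
Let $\Lambda$ be the local time of $X$ at zero. The Itô–Tanaka formula gives
$$\mathsf EF=1-u\int_0^\infty e^{-u^2v/2}\,\nu(dv),\qquad \nu(dv)=\mathsf E[\mathbb I\{v\le T\}\,d\Lambda_v].$$
Since $\mathsf E\Lambda_v=\sqrt{2v/\pi}$, we have $\nu(dv)\le dv/\sqrt{2\pi v}$. Also, $\nu[0,t]=M:=\mathsf E|X_{T\wedge t}|$.

The integrand decreases, so its integral over $[0,t]$ is largest when $\nu$ has the maximal density on $[0,\pi M^2/2]$. Now use
$$u\int_y^\infty e^{-u^2v/2}\frac{dv}{\sqrt{2\pi v}}=2\Phi(-u\sqrt y)$$
to obtain $\mathsf EF\ge2\Phi(-uM\sqrt{\pi/2})-2\Phi(-u\sqrt t)$. $\square$

For the rest of this section, set
$$t_1=a^2L^2,\qquad m=\mathsf E[|X_{t_1}|;T>t_1].$$
For a rule satisfying (3), inequalities (4) and (5) give
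$$m\le\mathsf E|X_T|\le C\Gamma^{1/4}a,\qquad 0\le\mathsf E|X_{T\wedge t_1}|-m\le C\Gamma^{1/2}a^2L. \tag{7}$$

*Lower bound in (a).* Define
$$\Psi(\sigma,U)=\frac{4\kappa}{\pi^2}\sigma^4+2U^2\Phi(-U\sigma).$$
The maximum over $U>0$ is $4\kappa\sigma^4/\pi^2+2\gamma/\sigma^2$. This function of $\sigma$ has minimum $K_*$, attained at $\sigma_*=(\pi^2\gamma/(4\kappa))^{1/6}$. Let $U_*$ maximize $\Psi(\sigma_*,\cdot)$. Then $\Psi(\cdot,U_*)$ touches that function from below at $\sigma_*$, so its derivative vanishes there. It is convex on $[0,\infty)$, and consequently
$$\Psi(\sigma,U_*)\ge K_*\qquad\text{for all }\sigma\ge0. \tag{8}$$

Consider schemes with maximal loss $\Gamma na$. We may assume that $\Gamma$ is bounded. Apply Proposition 3.1 with $u=U_*/a$, and put $\sigma=\sqrt{\pi/2}\,m/a$. By (6) with $t=t_1$ and by (7),
$$a^2\ell(u)\ge2U_*^2\Phi(-U_*\sigma)-o(1).$$
In view of (3) and (8), the bound $\Gamma\ge K_*-o(1)$ will follow from
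$$\ell(0)/a\ge\kappa(m/a)^4-o(1). \tag{9}$$
Passing to subsequences, we may assume that $m/a$ converges. We may also assume that its limit is positive, since otherwise (9) is trivial.

Let $\zeta$ be the first zero of $X$ after $t_1$. On a sufficiently long finite time interval, define a probability $\mathsf Q$ by the density martingale
$$\mathbb I\{T>t_1\}\,|X_{t\wedge\zeta}|/m,\qquad t\ge t_1 .$$
Under $\mathsf Q$, the process $|X_{t_1+t}|$ is a Bessel process. It dominates the Bessel process $\rho_t$ started at zero with the same driving noise. For $\tau=T-t_1$, it follows that
$$\mathsf E_{\mathsf Q}\rho_\tau\le\frac{\mathsf EX_T^2}m=\frac{\mathsf ET}m,\qquad \mathsf E_{\mathsf Q}\frac{\rho_\tau}{T^2}\le\frac{\ell(0)}m .$$
Moreover, (5) gives $\mathsf Q(\tau\le a)\le\mathsf E[|X_T|;T\le2a]/m=O(\sqrt a)$.

Let $\tau'=\tau$ on $\{\tau>a\}$ and $\tau'=1$ otherwise. This is a stopping time, and $\mathsf E_{\mathsf Q}[\rho_1;\tau\le a]\to0$. Hence
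$$\mathsf E_{\mathsf Q}\rho_{\tau'}\le\frac{\mathsf ET}m+o(1),\qquad \mathsf E_{\mathsf Q}\frac{\rho_{\tau'}}{\tau'^2}\le\Big(1+\frac{t_1}a\Big)^2\frac{\ell(0)}m+o(1).$$
The time $\tau'$ is bounded and bounded away from zero. Approximating it from above by finitely valued stopping times shows that its product in (1) is at least $\kappa$. Both right-hand sides above are bounded and $t_1/a\to0$, so $\kappa\le a^3\ell(0)/m^4+o(1)$. This proves (9). $\square$

*Lower bounds in (b) and (c).* Let a scheme have maximal loss at most $\Gamma na$, where $\Gamma\ge1$. We may assume that $\Gamma\le a^{-1/2}$, since otherwise both bounds on $\Gamma$ already hold. Apply Proposition 3.1 with $u=2\sqrt\Gamma/a$. The left side of (6) is at most $1/8+o(1)$. With $t=t_1$, its last two terms tend to zero. Thus $u\,\mathsf E|X_{T\wedge t_1}|\ge c$, and (7) gives
$$m\ge c\,a\,\Gamma^{-1/2}. \tag{10}$$

Put $v_j=\max\{\theta_j,t_1\}$. Almost surely all $X_{v_j}$ are non-zero, so we can define the relative step sizes
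$$\lambda_j=\sqrt{v_j-v_{j-1}}\,\big/\,|X_{v_{j-1}}|,\qquad j=1,\dots,k.$$
Each $\lambda_j$ is $\mathcal F_{v_{j-1}}$-measurable. Given this $\sigma$-field, $|X_{v_j}/X_{v_{j-1}}|$ has the law of $|1+\lambda_jZ|$. Therefore
$$M_j=\frac{\mathbb I\{T>t_1\}\,|X_{v_j}|}{m\prod_{l\le j}q(\lambda_l)}$$
is a martingale with mean one. This time let $d\mathsf Q=M_k\,d\mathsf P$, and note that $M_k\le|X_T|/m$. From (4), (7) and (10),
$$\mathsf E_{\mathsf Q}\prod_jq(\lambda_j)\le\frac{\mathsf E|X_T|}m\le C\Gamma,\qquad \mathsf E_{\mathsf Q}|X_{t_1}|\le\frac{t_1}m\le C\Gamma aL^2,$$
$$\mathsf Q(|X_T|\le x)\le\frac{\ell(0)^{1/4}(x\,\mathsf E|X_T|)^{1/4}(\mathsf ET)^{1/2}}m\le C\Gamma x^{1/4}.$$
Integrating the last bound gives $\mathsf E_{\mathsf Q}\log|X_T|\ge-4\log(C\Gamma)-4$. Apply Jensen's inequality to the other two and enlarge $C$ to obtain
$$\sum_j\mathsf E_{\mathsf Q}\log q(\lambda_j)\le\log(C\Gamma),\qquad \mathsf E_{\mathsf Q}\log\frac{|X_T|}{|X_{t_1}|}\ge L-2\log L-5\log(C\Gamma). \tag{11}$$

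Under $\mathsf Q$, the conditional mean of $\log|X_{v_j}/X_{v_{j-1}}|$ is $h(\lambda_j)$, where
$$h(\lambda)=\mathsf E\big[|1+\lambda Z|\log|1+\lambda Z|\big]\big/q(\lambda).$$
The negative parts of these increments have mean at most $1/e$, so their expectations may be added. Taylor's formula shows that $h^*(\lambda):=\sup_{[0,\lambda]}h\sim\lambda^2/2$ as $\lambda\to0$. Jensen's inequality and $q(\lambda)\ge\max\{1,\lambda\sqrt{2/\pi}\}$ give
$$h(\lambda)\le\log\frac{1+\lambda^2}{q(\lambda)}\le\log3+\log q(\lambda).$$
Let $0<\lambda_*\le1$. Treating $\lambda\le\lambda_*$ and $\lambda>\lambda_*$ separately, we get
$$h(\lambda)\le h^*(\lambda_*)+\frac{2\log q(\lambda)}{\log q(\lambda_*)}\qquad\text{for all }\lambda\ge0.$$
Sum over the steps and use (11):
$$L-2\log L\le k\,h^*(\lambda_*)+\Big(5+\frac2{\log q(\lambda_*)}\Big)\log(C\Gamma). \tag{12}$$

In case (b), take $\lambda_*^{-2}=2\alpha'\log L$ with $\alpha<\alpha'<1$. Then $kh^*(\lambda_*)\sim(\alpha/\alpha')L$. By (2) and (12), $\log\Gamma\ge L^{1-\alpha'-o(1)}$. Let $\alpha'\downarrow\alpha$.

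In case (c), take a constant $\lambda_*$ so small that $kh^*(\lambda_*)\le L/2$. Then (12) gives $\log\Gamma\ge cL$. $\square$

## 4. Loss under sampling to zero

We first note that (1) may be restricted to stopping times of the form
$$\tau=\min\{g_l:\rho_{g_l}\in D_l\}. \tag{13}$$
Indeed, take any admissible stopping time, and let $A$ and $B$ be the two expectations in (1). Minimize $\mathsf E[3\rho_\tau/A+\rho_\tau/(B\tau^2)]$ over stopping times on the same finite grid. Backward induction gives a minimizer of the form (13), with value at most $4$. By the inequality of arithmetic and geometric means, its product in (1) is at most $A^3B$. Brownian scaling also lets us prescribe $\mathsf E\rho_\tau$ without changing the product.

Fix a stopping time (13), a number $\delta>0$, and $p\in(1/(1+\delta),1)$. By (2), we can fix $\lambda''>0$ such that $q_p<1$ on $(0,\lambda'']$. Let $\lambda'\to0$ and $t_0=a^{2+o(1)}$, and put
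$$b=a^3,\qquad k_1=\Big\lceil\frac{2(1+\delta)L}{\lambda'^2}\Big\rceil,\qquad k_2=N+\Big\lceil\frac{6L}{|\log q_p(\lambda'')|}\Big\rceil .$$
Run *Sampling to Zero* with $J=k_1+k_2$, using $\lambda_j=\lambda'$ for $j\le k_1$ and $\lambda_j=\lambda''$ afterwards. The rule has $k_1+O(L)$ steps, and $t_0\le T\le g_N$. Write
$$m_0=\mathsf E|X_{t_0}|=\sqrt{2t_0/\pi},\qquad G=q(\lambda')^{k_1}.$$

**Proposition 4.1**
*For $w(t)=1$ and for $w(t)=t^{-2}$,*
$$\mathsf E[X_T^2w(T)]\le m_0\Big(\mathsf E[\rho_\tau w(\tau)]+C(G-1)^{2/3}G^{1/3}+o(1)\Big), \tag{14}$$
*where $C$ depends only on the checkpoints. Furthermore,*
$$\sup_{u\in\mathbb R}\ell(u)\le(2\gamma+o(1))/t_0. \tag{15}$$

The left side of (14) is $\mathsf ET$ in the first case and $\ell(0)$ in the second.

*Proof*
Let $T'$ and $T''$ be the energies spent by the end of steps $k_1$ and $k_1+k_2$, respectively. Let $\zeta$ be the first zero of the continuous path $X$ after $t_0$. Split the expectation in (14) into four parts. The part $R_1$ comes from $\{|X_T|\le b\}$. Outside this event, the parts $R_2,R_3,R_4$ come from
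$$\{T>T'\},\qquad\{T=T'\ge\zeta\},\qquad\{T=T'<\zeta\}.$$
In these last three cases $T$ is a checkpoint, so $w(T)\le C$.

*Estimation of $R_1$.* We have $R_1\le b^2/t_0^2=a^{2+o(1)}=o(m_0)$.

*Estimation of $R_2$.* A step of relative size $\lambda$ multiplies $|X|^p$ by a factor with conditional mean $q_p(\lambda)$. Dividing $|X|^p$ by the product of these means gives a martingale. For large $n$, the means in steps $1,\dots,J$ are at most one. At most $N$ of these steps are shortened by a checkpoint. Hence, by (2),
$$\mathsf E[|X_{T'}|^p;T>T']\le m_0^p\,q_p(\lambda')^{k_1-N}=a^{p+(1+\delta)p(1-p)+o(1)}\le a^{1+c}.$$
The last inequality uses $(1+\delta)p>1$. The same argument over the next $k_2$ steps gives
$$\mathsf E[|X_{T''}|^p;T>T']\le a^{1+c},\qquad \mathsf E[|X_{T''}|^p;T>T'']\le a^{7+c}.$$
On $\{T>T''\}$ we have $|X_{T''}|>a^3$, so $\mathsf P(T>T'')\le a^4$. Since $T\le g_N$, the variable $X_T$ has uniformly Gaussian tails. Thus
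$$R_2\le C\Big(L^2a^{1+c}+\mathsf E[X_T^2;|X_T|>L]+(\mathsf EX_T^4)^{1/2}a^2\Big)=o(m_0).$$

*Estimation of $R_3$.* Monotonicity of $q$ gives $\mathsf E|X_{T'}|\le Gm_0$. Optional stopping gives $\mathsf E[|X_{T'}|;T'<\zeta]=m_0$. Therefore
$$\mathsf E[|X_{T'}|;T'\ge\zeta]\le(G-1)m_0 .$$
By Itô's formula and Hölder's inequality,
$$\mathsf EX_{T'}^4=6\,\mathsf E\int_0^{T'}X_t^2\,dt\le6g_N\,\mathsf EX_{T'}^2\le6g_N(\mathsf E|X_{T'}|)^{2/3}(\mathsf EX_{T'}^4)^{1/3}.$$
It follows that $\mathsf EX_{T'}^4\le CGm_0$. Another application of Hölder's inequality gives
$$R_3\le C(G-1)^{2/3}G^{1/3}m_0 .$$

*Estimation of $R_4$.* On this event, $T$ equals the time $\tau_X$ obtained by substituting $|X|$ for $\rho$ in (13). Let $f$ be the density of $|X_{g_1}|$ on $\{\zeta>g_1\}$. The Bessel change of measure from time $g_1$ gives
$$R_4\le\mathsf E[X_{\tau_X}^2w(\tau_X);\zeta>\tau_X]=\int_0^\infty yf(y)\,\mathsf E[\rho_\tau w(\tau)\mid\rho_{g_1}=y]\,dy .$$
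Let $\varphi_{g_1}$ be the $N(0,g_1)$ density. By the reflection principle and $2\Phi(z)-1\le z\sqrt{2/\pi}$,
$$yf(y)=2y\varphi_{g_1}(y)\bigg[2\Phi\bigg(y\sqrt{\frac{t_0}{g_1(g_1-t_0)}}\bigg)-1\bigg]\le\frac{m_0}{\sqrt{1-t_0/g_1}}\cdot\frac{2y^2\varphi_{g_1}(y)}{g_1}.$$
The last factor is the density of $\rho_{g_1}$. Hence $R_4\le(1+o(1))\,m_0\,\mathsf E[\rho_\tau w(\tau)]$, and (14) follows.

*Estimation of $\ell(u)$.* By time inversion, $X_t/t=u+B_{1/t}$ for a standard Brownian motion $B$. The event $\{T\ge g_1\}$ contributes at most $\mathsf E\sup_{v\le1/g_1}B_v^2\le4/g_1$ to $\ell(u)$.

On its complement, $|X_T/T|\le b/t_0$. By the reflection principle, this has probability at most $2\Phi(-|u|\sqrt{t_0}+e_n)$, where $e_n=b/\sqrt{t_0}\to0$. Consequently,
$$t_0\,\ell(u)\le\frac{4t_0}{g_1}+\sup_{z\ge0}2(z+e_n)^2\Phi(-z+e_n)=2\gamma+o(1).\qquad\square$$

*Proof of the upper bounds in Theorem 2.1*
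Suppose that the rule satisfies $\mathsf ET\le(1-\eta+o(1))a$ for a fixed $\eta\in(0,1)$. Run it on every coordinate, but halt the scheme if the next experiment would bring the total energy above $(1-\eta/2)na$. Step 0 is completed for large $n$, because $t_0=o(a)$.

Without halting, the energies $T_i$ are independent and at most $g_N$. The non-zero coordinates use at most $sg_N=o(na)$. By Hoeffding's inequality, halting has probability at most $e^{-cna^2}\le e^{-cn^{1/3}}$, uniformly on $\Theta$.

In all cases the squared error is at most $\sum_i\sup_{t\ge t_0}(W_i(t)/t)^2$, where $W_i$ is the noise process of coordinate $i$. This sum has $L^2$ norm $O(n/t_0)$, so halting adds only $o(1)$ to the loss. The maximal loss is therefore $\Gamma na$, where
$$\Gamma\le\frac{\ell(0)}a+a^2\sup_u\ell(u)+o(1). \tag{16}$$

Take $\lambda'^{-2}=2\alpha'\log L$. The number of experiments is asymptotic to $(1+\delta)\alpha'k^*$, and (2) gives
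$$\log G=L^{1-\alpha'+o(1)}.$$

For (a), choose $\alpha'>1$ and $\delta>0$ with $(1+\delta)\alpha'<\liminf k/k^*$. Then $G\to1$. Set $t_0=\sigma_*^2a^2$, so that $m_0/a=\sigma_*\sqrt{2/\pi}$. Choose $\tau$ with product at most $\kappa+\eta$ in (1), scaled so that $\mathsf E\rho_\tau=(1-\eta)a/m_0$. By (14), the energy condition holds. Relations (14)–(16) yield
$$\Gamma\le\frac{\kappa+\eta}{(1-\eta)^3}\cdot\frac{4\sigma_*^4}{\pi^2}+\frac{2\gamma}{\sigma_*^2}+o(1).$$
As $\eta\downarrow0$, the constant on the right tends to $K_*$.

For (b), choose $0<\alpha'<\alpha$ and $\delta>0$ with $(1+\delta)\alpha'<\alpha$, and take $\tau=1$. Define $t_0$ by $m_0=ca/G$. Since $\log G=o(L)$, we have $t_0=a^{2+o(1)}$, as required. For small $c$, (14) bounds both $\mathsf ET$ and $\ell(0)$ by $a/2$. By (15) and (16),
$$\Gamma\le CG^2=\exp\{L^{1-\alpha'+o(1)}\}.$$
Letting $\alpha'\uparrow\alpha$ finishes the proof. $\square$

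**Remark 4.2**
With an unrestricted number of experiments, the constant $K_*$ is also attained in the narrower model of [9]. Take $t_0$ and the checkpoints rational, which changes the constants arbitrarily little. Choose $\Delta=o(\lambda'^2b^2)$ dividing all of them, and round every step down to a multiple of $\Delta$. Relative step sizes change by a uniform factor $1-o(1)$, so the estimates above remain valid. Each step can now be performed as a series of experiments with $\mathcal E_j=\Delta$ and $|I_j|=1$. The unused energy, at least $\eta na/2$, goes to the first coordinate, whose loss is then $O(1/(na))$.

## 5. Concluding remarks

Adaptive sampling alone reduces the loss of least squares from $n$ to $(K_*+o(1))n^{1/3}s^{2/3}$, and no further. In particular, no sampling scheme lets least squares on the full data reach the rate $n^{1-2\beta}$ of [9]. Even the slower optimal rate needs more than the $O(\log n)$ experiments used there.

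We have not found a closed form for $\kappa$. Theorem 2.1 also leaves open the critical window $k\sim k^*$ and the exact exponent when $k$ is proportional to $\log(n/s)$. Finally, our scheme uses the value of $s$, and we do not know whether $K_*$ can be attained without it.
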